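# Nearly Tight Bounds for Simulating Multi-Hyperplane Machines with a Fixed Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A Multi-hyperplane Machine (MM) assigns several hyperplanes to each class and predicts the class of the highest-scoring one. MMs are usually presented as a cheap substitute for kernel Support Vector Machines (SVMs). We determine, almost exactly, the cost of the opposite substitution. A Gaussian kernel reproduces every two-class MM with $k$ hyperplanes and margin $\gamma$ using norm $k^{O(1/\gamma)}$. We prove that no kernel chosen before the target does much better. For every $\varepsilon>0$ and small $\gamma$, every normalized kernel needs norm at least $k^{\gamma^{-1+\varepsilon}}$, and every feature map needs that many dimensions. This holds whenever $k$ exceeds a polynomial in $1/\gamma$, depending on $\varepsilon$, and the input dimension is at least $(\ln k)/\gamma$. For polytopes, where one class has a single hyperplane, norm $k^{O(1/\sqrt\gamma)}$ suffices. We also prove that in sufficiently high dimension the hard-margin SVM needs $k^{\gamma^{-1+\varepsilon}}$ examples to reach error below $1/4$ on some noise-free MM data, whichever dot-product kernel with non-negative coefficients it uses. An MM fitted to the same data needs $O(k^2/\gamma^2)$ examples.

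## 1. Introduction

Multi-hyperplane Machines (Aiolli & Sperduti, 2005) were introduced to fill the space between linear and kernel SVMs. Wang et al. (2011) showed how to train them at close to linear cost. Djuric et al. (2020) asked whether their remaining accuracy gap to kernel SVMs comes from representability or from optimization. They proved that an MM of unrestricted size can fit any consistent training set, related the model to Learning Vector Quantization (LVQ), and improved training by duplicating hyperplanes.

One of their experiments points in the other direction. On data labeled by an MM, the accuracy of the Gaussian SVM fell quickly with the dimension, while the trained MM stayed accurate. This raises a basic question: can a kernel SVM always do what a small MM does, and if the Gaussian kernel cannot, is there a better kernel?

The question has been studied mainly for intersections of halfspaces. These are the MMs in which one class has a single hyperplane, also known as convex polytope machines (Kantchelian et al., 2014). Klivans & Servedio (2008) represent them by polynomials of degree $O(\gamma^{-1/2}\log k)$, and Goel & Klivans (2019) learn them with a kernel method. Patel & Vempala (2026) give an algorithm with nearly optimal dependence on the dimension. Known hard instances encode parities or parallel slabs (Klivans & Sherstov, 2007; Tiegel, 2024; Patel & Vempala, 2026). For example, a parity on $n$ bits is an MM with margin of order $n^{-2}$, which gives a lower bound of $\exp(\Omega(\gamma^{-1/2}))$.

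Limits of arbitrary embeddings were studied by Ben-David et al. (2002) and Forster (2002). Closest to our methods, Daniely et al. (2014) proved lower bounds for arbitrary kernels on a single halfspace with label noise, for learners using up to $\exp(o(\gamma^{-2/7}))$ examples. We know of no earlier lower bound for MMs with a power of $1/\gamma$ above $1/2$ in the exponent. No construction using polytopes can give one.

In this paper we show that the correct power is $1$. For small $\gamma$ and $k$ at least polynomial in $1/\gamma$, the norm needed by the best fixed kernel lies between $k^{\gamma^{-1+\varepsilon}}$ and $k^{O(1/\gamma)}$, once the dimension reaches $(\ln k)/\gamma$. The lower bound also holds for the number of features. In very high dimension it holds for the number of examples needed by the hard-margin SVM with standard kernels.

The proof constructs a tree of hyperplanes in which a new tie can be created almost $1/\gamma$ times. Every tie forces a competing analytic classifier to grow by a power of $k$. We move between ties by planar Brownian motion, which on average gives up none of that growth.

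## 2. Preliminaries and background

This section defines the two models and lists the classical results that we use. Vector norms are Euclidean, and all classification problems have two classes.

### 2.1. Multi-hyperplane Machines

An MM $\mathbf W$ of size at most $k$ consists of at most $k$ weights $\mathbf w_j\in\mathbb R^D$ with $\|\mathbf w_j\|\le1$. The weights have labels $y_j\in\{\pm1\}$, and both labels occur. For $\|\mathbf x\|\le 1$, put

$$g(\sigma,\mathbf x)=\max_{j:\,y_j=\sigma}\mathbf w_j^\top\mathbf x,\qquad \Delta_{\mathbf W}(\mathbf x)=g(+1,\mathbf x)-g(-1,\mathbf x).\tag{1}$$

The label of $\mathbf x$ is $y_{\mathbf W}(\mathbf x)=\operatorname{sign}\Delta_{\mathbf W}(\mathbf x)$. We say that $\mathbf x$ has *margin* $\gamma\in(0,1]$ if $|\Delta_{\mathbf W}(\mathbf x)|\ge\gamma$.

### 2.2. Kernel machines

A feature map $\phi$ from the unit ball to a Hilbert space *simulates* MMs if, for every $\mathbf W$ of size at most $k$, some vector $\psi_{\mathbf W}$ satisfies

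$$y_{\mathbf W}(\mathbf x)\,\langle\psi_{\mathbf W},\phi(\mathbf x)\rangle>0\quad\text{for every }\mathbf x\text{ of margin }\gamma.\tag{2}$$

The map may depend on $D,k,\gamma$, but not on $\mathbf W$. It need not be continuous or computable. We consider two costs.

- $R(D,k,\gamma)$ is the least dimension of a simulating map. This is the sign-rank of the class.
- $B(D,k,\gamma)$ is the infimum of the numbers $B$ for which the left side of (2) can be made at least $1$, with $\|\phi(\mathbf x)\|\le1$ and $\|\psi_{\mathbf W}\|\le B$. Its reciprocal is the best margin that a normalized kernel can guarantee.

Both costs are non-decreasing in $D$, $k$ and $1/\gamma$. They are related by the random projection argument of Arriaga & Vempala (2006).

**Lemma 1.** *For $\gamma\le1/2$, $\;R(D,k,2\gamma)=O\big(Dk\ln(3/\gamma)\,B(D,k,\gamma)^2\big)$.*

*Proof.* Round the input and all weights to a $\gamma/4$-net of the unit ball with at most $(9/\gamma)^D$ points. This changes $\Delta_{\mathbf W}$ by at most $\gamma$. Only $\exp(O(Dk\ln(3/\gamma)))$ rounded pairs $(\mathbf W,\mathbf x)$ exist. Given a simulation of norm $B$, a Gaussian projection to $r$ dimensions spoils any one inequality (2) with probability at most $4e^{-\Omega(r/B^2)}$. Take a union bound. □

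### 2.3. Classical tools

**(F1)** Let a real polynomial of degree at most $j$ be bounded by $1$ on $[-1,1]$. Its modulus is at most $(2|x|)^j$ at every real $x$ with $|x|\ge1$ (Chebyshev), and at most $(1+\sqrt2)^j$ at the imaginary unit (Bernstein).

**(F2)** Suppose that $M\ge r$ and any $r$ of $\mathbf v_1,\dots,\mathbf v_M\in\mathbb R^r$ are linearly independent. Then for some invertible $A$, the unit vectors $\mathbf v_i'=A\mathbf v_i/\|A\mathbf v_i\|$ satisfy $\sum_i\mathbf v_i'\mathbf v_i'^\top=(M/r)I$ (Forster, 2002).

**(F3)** Let $\chi=\sum_j\chi_j$ be the spherical harmonic expansion of a square-integrable, vector-valued function on $S^{n-1}$, $n\ge3$. If the law of a pair of unit vectors $(\mathbf x,\mathbf x')$ is invariant under $O(n)$, then

$$\mathbb E\,\chi(\mathbf x)^\top\chi(\mathbf x')=\sum_j\|\chi_j\|_{L^2}^2\;\mathbb E\big(\alpha+i\sqrt{1-\alpha^2}\,Z\big)^j.$$

Here $\alpha=\mathbf x^\top\mathbf x'$, and $Z$ is one coordinate of an independent uniform point on $S^{n-2}$. This combines the Funk–Hecke formula with Laplace's integral for Legendre polynomials (Atkinson & Han, 2012).

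## 3. Representability of MM models by kernels

Replacing a maximum by a sum of exponentials is a familiar device (Christiansen, 2013; Hansen & Podolskii, 2015). It gives the following upper bound.

**Theorem 1.** *The Gaussian kernel $K(\mathbf x,\mathbf x')=e^{-\beta\|\mathbf x-\mathbf x'\|^2/2}$ with $\beta=\gamma^{-1}\ln(2k)$ gives $B(D,k,\gamma)\le(2k)^{1+2/\gamma}$. Consequently, $R(D,k,\gamma)\le D\,k^{O(1/\gamma)}$.*

*Proof.* The function

$$f(\mathbf x)=\sum_jy_je^{\beta\|\mathbf w_j\|^2/2}K(\mathbf w_j,\mathbf x)=e^{-\beta\|\mathbf x\|^2/2}\sum_jy_je^{\beta\mathbf w_j^\top\mathbf x}$$

has kernel norm at most $ke^{\beta/2}$. At a point of margin $\gamma$, the terms of the losing class total at most $ke^{-\beta\gamma}=1/2$ times the largest term. Hence $y_{\mathbf W}(\mathbf x)f(\mathbf x)\ge e^{-3\beta/2}/2$. Rescaling gives norm at most $2ke^{2\beta}$. The second claim follows from Lemma 1. □

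This construction is wasteful for polytopes, as the method of Klivans & Servedio (2008) shows. Suppose $\mathbf w_0$ is the only negative weight, and let $\mathrm{Ch}$ be the Chebyshev polynomial of a suitable degree $O(\gamma^{-1/2}\log k)$. Then

$$\sum_{j\ne0}\mathrm{Ch}\big(1+(\mathbf w_j-\mathbf w_0)^\top\mathbf x/2\big)^2-2k$$

has the correct sign, and modulus at least $1$, at every point of margin $\gamma$. Its norm for the kernel $1/(2-\mathbf x^\top\mathbf x')$ is $k^{O(1/\sqrt\gamma)}$. We will show that no comparable saving exists when both classes have many weights.

## 4. Connection to LVQ models

Djuric et al. (2020) compare the MM margin with the LVQ margin $\frac12(\|\mathbf x-\boldsymbol\mu_-\|^2-\|\mathbf x-\boldsymbol\mu_+\|^2)$. Here $\boldsymbol\mu_+$ and $\boldsymbol\mu_-$ are the nearest correct and incorrect prototypes. The two margins agree when all prototypes have equal norm. Thus, with inputs $(\mathbf x,0)$ and prototypes $(\mathbf w_j,\sqrt{1-\|\mathbf w_j\|^2})$, every MM is an LVQ model of the same size and margin.

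Conversely, an LVQ model in the unit ball is an MM with half the margin. To see this, use inputs $(\mathbf x,1)/\sqrt2$ and weights $(\boldsymbol\mu_j,-\|\boldsymbol\mu_j\|^2/2)/\sqrt2$. Our upper and lower bounds therefore also apply to nearest-prototype classifiers with this margin.

## 5. Tree MM model

The hard model has a small classification problem at each leaf of a tree. The following lemma supplies that problem.

**Lemma 2.** *For every integer $d\ge1$ there are sets $Y_{+1},Y_{-1}$ of unit vectors in $\mathbb R^{10d}$, each of size at most $2^{5d}$, with two properties. Vectors from different sets have inner product at most $4/5$. Every polynomial of degree at most $d$ has the same average on both sets.*

*Proof.* A Hamming ball of radius $d$ in $\mathbb F_2^{10d}$ has at most $2^{4.7d}$ points. A fixed non-zero word is orthogonal to $5d$ random words with probability $2^{-5d}$. So some linear code of size at most $2^{5d}$ has no non-zero dual word of weight at most $d$. The uniform distribution on each of its cosets is $d$-wise uniform.

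The balls of radius $d$ around its codewords do not cover the space. Hence some coset is at distance more than $d$ from the code. Write the code and this coset with entries $\pm1/\sqrt{10d}$. □

Take a complete ordered $b$-ary tree of depth $h\ge1$, with $b\ge2$ and $m=b^h$ leaves. A point $\mathbf u\in\mathbb R^q$ has a coordinate $t_v$ for each non-root node $v$, and a block $\mathbf z_v\in\mathbb R^{10d}$ for each leaf. Thus $q\le12dm$. Let $L(v)$ consist of the left siblings of $v$ and the left siblings of its ancestors. Define

$$g(\sigma,\mathbf u)=\max_{\text{leaves }v}\Big[\sum_{o\in L(v)}|t_o|+\max_{\mathbf c\in Y_\sigma}\mathbf c^\top\mathbf z_v\Big],\qquad\Delta(\mathbf u)=g(+1,\mathbf u)-g(-1,\mathbf u).\tag{3}$$

The sets $L(v)$ give the usual decomposition of a prefix into subtrees, and have at most $(b-1)h$ elements. Expanding the absolute values expresses (3) using at most $2m\,2^{bh+5d}$ linear forms, each of norm at most $\ell=\sqrt{bh}$. In particular, $\Delta$ is positively homogeneous and $2\ell$-Lipschitz.

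Put $s_v=\|\mathbf z_v\|$ for a leaf. For an internal node, let $s_v$ be the sum of $|t_o|$ over its children. Order the nodes in postorder. Call a real point *ready* at a leaf $v$ if $|t_o|\ge s_o$ for all nodes $o$ before $v$, and the coordinates of all other nodes are zero. Write $\mathbf c^{(v)}$ for the vector $\mathbf c$ placed in block $\mathbf z_v$.

**Lemma 3.** *If $\mathbf u$ is ready at $v$, $\mathbf c\in Y_\sigma$ and $\lambda>0$, then $\sigma\Delta(\mathbf u+\lambda\mathbf c^{(v)})\ge\lambda/5$.*

*Proof.* Put $\alpha=\sum_{o\in L(v)}|t_o|$. Leaf $v$ gives class $\sigma$ the score $\alpha+\lambda$, and gives the other class at most $\alpha+4\lambda/5$. It suffices to show that every other leaf $v'$ scores at most $\alpha$. Note that the nodes before $v$ are exactly those in the subtrees rooted in $L(v)$.

If $v'$ comes after $v$, then $\mathbf z_{v'}=0$. Any member of $L(v')$ that precedes $v$ lies in $L(v)$. Otherwise its parent, an ancestor of $v'$, would also precede $v$. So $v'$ scores at most $\alpha$.

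If $v'$ comes before $v$, it lies in the subtree of some $o\in L(v)$. We claim that

$$\sum_{o'\in L(v')\setminus L(o)}|t_{o'}|+\|\mathbf z_{v'}\|\le s_o\le|t_o|.$$

This holds for every node $o$ before $v$ whose subtree contains $v'$, by induction on height. It is immediate for $o=v'$. Otherwise, the inductive bound for the child containing $v'$ bounds the left side by the sum of $|t|$ over that child and its left siblings, which is at most $s_o$. Since $L(o)\subseteq L(v)\setminus\{o\}$, the score of $v'$ is again at most $\alpha$. □

At a ready point, then, one leaf decides the label. A polynomial that classifies this leaf correctly must be much larger somewhere nearby in complex space.

**Lemma 4.** *Let $\eta\ge0$. Let a real polynomial $G$ satisfy $\sigma G(\lambda\mathbf c)\ge-\eta$ for both signs $\sigma$, all $\mathbf c\in Y_\sigma$ and all $\lambda\in[1,2]$. If $|G(0)|\ge2\cdot6^d\eta$, then $|G(\lambda\mathbf c)|\ge4^d|G(0)|$ for some $\mathbf c\in Y_{+1}\cup Y_{-1}$ and some complex $\lambda$ with $|\lambda|\le96$.*

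*Proof.* Let $S$ be the maximum of $|G(\lambda\mathbf c)|$ over these choices. Let $Q_\sigma(\lambda)$ be the average of $G(\lambda\mathbf c)$ over $Y_\sigma$. By Lemma 2, both averages have the same Taylor polynomial $Q$ of degree $d$.

Cauchy's estimates give $|Q_\sigma-Q|\le48^{-d}S$ on $[1,2]$. On this interval $Q_{+1}\ge-\eta$ and $Q_{-1}\le\eta$, so $|Q|\le\eta+48^{-d}S$. By (F1), $|G(0)|=|Q(0)|\le6^d\eta+8^{-d}S$. Therefore $S\ge8^d|G(0)|/2\ge4^d|G(0)|$. □

We next need to reach a new ready point without losing this gain. Fix $p\in(0,1)$ and set

$$\kappa=\frac3{1-p},\qquad\Lambda=96\,(8m\kappa^{h+1})^{1/p}.\tag{4}$$

For $|\lambda|\le\min(s,\Lambda)$, start planar Brownian motion at $\lambda$. Stop it when it first reaches the real rays $(-\infty,-s]\cup[s,\infty)$ or the circle $\{|\tau|=\Lambda\}$. Denote its endpoint by $\mathrm{Move}(\lambda,s)$.

**Lemma 5.** *If $\tau=\mathrm{Move}(\lambda,s)$, then $\mathbb E|\tau|^p\le\kappa s^p$. Moreover, $\mathbb EV(\tau)\le V(\lambda)$ for every continuous superharmonic function $V$ on $\mathbb C$.*

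*Proof.* The second claim is optional stopping in a bounded domain. The first is trivial for $s=0$.

For $s>0$, the function $\operatorname{Re}(s^2-\tau^2)^{p/2}$, with the principal branch, is harmonic off the two rays and extends continuously to them. It is at least $\cos(p\pi/2)\,|s^2-\tau^2|^{p/2}$, and $\cos(p\pi/2)\ge1-p$. Its value at $\lambda$ is at most $2s^p$. Optional stopping gives $\mathbb E|s^2-\tau^2|^{p/2}\le2s^p/(1-p)$. Finally, $|\tau|^p\le s^p+|s^2-\tau^2|^{p/2}$. □

Algorithm 1 combines these steps into an adversary for a given polynomial $F$.

---

**Algorithm 1** Adversary for a polynomial classifier $F$

1. Initialize $\mathbf u\leftarrow0$.
2. **for** each non-root node $v$ in postorder **do**
3. &emsp;**if** $v$ is a leaf **then**
4. &emsp;&emsp;**if** $|F(\mathbf u)|\le e^{-dm}$ **then** halt;
5. &emsp;&emsp;choose $\mathbf c\in Y_{+1}\cup Y_{-1}$ and $|\lambda|\le96$ with $|F(\mathbf u+\lambda\mathbf c^{(v)})|\ge e^d|F(\mathbf u)|$;
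6. &emsp;&emsp;set $\mathbf z_v\leftarrow\mathrm{Move}(\lambda,96)\,\mathbf c$;
7. &emsp;set $t_v\leftarrow\mathrm{Move}(0,s_v)$.

After each move, halt with *overflow* if the moduli of all endpoints so far sum to at least $\Lambda$.

---

### 5.1. Theoretical analysis of the tree model

Our key estimate says that a bounded polynomial classifier for (3) is exponentially small at the origin, whatever its degree.

**Proposition 1.** *Let $F$ be a real polynomial with $|F|\le1$ on the ball of radius $2\Lambda$ in $\mathbb C^q$. Suppose that*

$$\operatorname{sign}\Delta(\mathbf u)\cdot F(\mathbf u)\ge-e^{-4dm}$$

*at every real point of this ball with $|\Delta(\mathbf u)|\ge1/5$. Then $|F(0)|\le e^{-3dm/4}$.*

*Proof.* Run Algorithm 1. A move that ends on the circle causes overflow. Before overflow, therefore, $\mathbf u$ is real, has norm below $\Lambda$, and is ready whenever a leaf is reached. The final point has norm at most $2\Lambda$ in every case.

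Since $e^{-dm}\ge2\cdot6^de^{-4dm}$, Lemmas 3 and 4 show that the choice in line 5 exists. Since $4>e$, we can make it measurable by taking the first suitable pair in a fixed countable dense list.

Consider the potential

$$V(\mathbf u)=-\ln\max\{|F(\mathbf u)|,e^{-dm}\}.$$

It is continuous, superharmonic on every complex line, and non-negative on the ball. By Lemma 5, lines 5 and 6 together decrease its conditional expectation by at least $d$, and line 7 does not increase it. If line 6 is executed $J$ times, then

$$V(0)\ge\mathbb E\big[V(\mathbf u_{\rm final})+dJ\big].\tag{5}$$

Without overflow, either $V(\mathbf u_{\rm final})=dm$ or $J=m$. It remains to show that overflow has probability at most $1/4$.

Count moves that are not executed as zero. Lemma 5 gives $\mathbb E\|\mathbf z_v\|^p\le96^p\kappa$ and $\mathbb E|t_v|^p\le\kappa\,\mathbb Es_v^p$. By subadditivity of the $p$-th power and induction, a node at height $j$ above the leaves satisfies

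$$\mathbb E|t_v|^p\le96^p\kappa^2(\kappa b)^j.$$

There are $m/b^j$ such nodes for each $0\le j<h$. The sum $\Sigma$ of the moduli of all endpoints therefore satisfies

$$\mathbb E\Sigma^p\le96^pm(\kappa+\dots+\kappa^{h+1})\le\Lambda^p/4.$$

Markov's inequality and (5) give $V(0)\ge3dm/4$. □

For $p$ near $1$ and large $b$, the radius $\Lambda$ is nearly linear in $m$. The rescaled model thus has margin nearly $1/m$, while $d$ can be proportional to $\log k$. Averaging over rotations of the model transfers the estimate from polynomials to arbitrary features.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\gamma_\varepsilon,C_\varepsilon>0$ with the following property. If $\gamma\le\gamma_\varepsilon$, $k\ge\gamma^{-C_\varepsilon}$ and $D\ge(\ln k)/\gamma$, then*

$$B(D,k,\gamma)\ge k^{\gamma^{-1+\varepsilon}}\qquad\text{and}\qquad R(D,k,\gamma)\ge k^{\gamma^{-1+\varepsilon}}.\tag{6}$$

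Appendix A contains the proof. Together with Theorem 1, this gives $B=k^{\gamma^{-1+o(1)}}$ when $\gamma\to0$, $\ln k/\ln(1/\gamma)\to\infty$ and $D\ge(\ln k)/\gamma$. In this sense the Gaussian kernel is optimal among all kernels.

The theorem also constrains the SVM objective. Fix a normalized feature map. By Hilbert space separation, some MM has a finitely supported distribution on points of margin $\gamma$ with $\|\mathbb E\,y\phi(\mathbf x)\|\le2/B$. Every predictor $\psi$ then has hinge loss at least $1-2\|\psi\|/B$. The MM, scaled by $1/\gamma$, has zero hinge loss on the same distribution.

## 6. Consequences for SVM training

A small margin does not by itself imply poor test accuracy. We now show that the accuracy is poor for the hard-margin SVM with a free offset. Call a kernel on the unit sphere *admissible* if

$$K(\mathbf x,\mathbf x')=\sum_{j\ge0}a_j(\mathbf x^\top\mathbf x')^j,\qquad a_j\ge0,\qquad0<\sum_{j\ge1}a_j<\infty.$$

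This includes Gaussian kernels of every bandwidth and the usual polynomial kernels of every degree.

**Theorem 3.** *There is an absolute constant $T_0$, and for every $\varepsilon\in(0,1)$ there are $\gamma'_\varepsilon,C'_\varepsilon>0$, with the following property. Let $\gamma\le\gamma'_\varepsilon$, $k\ge\gamma^{-C'_\varepsilon}$ and $T_*=k^{\gamma^{-1+\varepsilon}}$. Then some distribution on the unit sphere in dimension $O(T_*^2)$ satisfies both of the following.*

1. *It is labeled with margin $\gamma$ by an MM of size at most $k$.*
2. *For each $T_0\le T\le T_*$, with probability at least $9/10$ over $T$ training examples, the hard-margin SVM has test error at least $1/4$ for all admissible kernels simultaneously.*

Appendix B contains the proof. Because the conclusion is simultaneous, tuning the kernel on the data does not help.

The bound is nearly tight. By Theorem 1 and standard margin bounds (Bartlett & Mendelson, 2002), $k^{O(1/\gamma)}$ examples suffice for the Gaussian SVM to reach any fixed error. In contrast, the functions $\Delta_{\mathbf W}$ have Rademacher complexity $O(k/\sqrt T)$. So $O(k^2/\gamma^2)$ examples suffice for any MM of size $k$ that fits the sample with margin $\gamma$.

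## 7. Conclusion

We showed that, in high dimension and for $k$ at least polynomial in $1/\gamma$, the best fixed kernel needs norm between $k^{\gamma^{-1+\varepsilon}}$ and $k^{O(1/\gamma)}$ to simulate MMs. Allowing many hyperplanes in both classes raises the power of $1/\gamma$ from at most $1/2$ to $1$. The MM can therefore have a large statistical advantage over the kernel SVM that it was designed to approximate.

The results are worst-case, and the slack $\varepsilon$ remains. They do not show that stochastic gradient descent finds a good MM, and they do not bound the running time of arbitrary learners. Whether an adaptive learner can beat the power $1$ in running time is an open question.

## Appendix A. Proof of Theorem 2

Three earlier ideas underlie the argument. Forcing a polynomial to grow one block at a time, as in Proposition 1, goes back to Beigel (1994). Averaging a kernel over rotations and expanding in spherical harmonics follows Daniely et al. (2014), who use one hidden direction. Combining Forster's theorem with polynomial approximation follows Razborov & Sherstov (2010).

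### A.1. From feature maps to polynomials

**Lemma 6.** *Let $N$ be a positive even integer and $n\ge q+10^4N$. Let $\phi:S^{n-1}\to\mathbb R^r$ and $\psi:O(n)\to\mathbb R^r$ be measurable, with values of norm at most $1$. For $\boldsymbol\xi$ in the unit ball of $\mathbb R^q$, define*

$$H(\boldsymbol\xi)=\mathbb E\,\psi(U)^\top\phi(\mathbf x),\qquad\mathbf x=U\big(\boldsymbol\xi,\sqrt{1-\|\boldsymbol\xi\|^2}\,\boldsymbol\omega\big),$$

*where $U\in O(n)$ and $\boldsymbol\omega\in S^{n-q-1}$ are independent and uniform. Then some real polynomial $P$ satisfies $|H-P|\le5^{-N}$ on the real ball of radius $1/10$, and $|P|\le2$ on the complex ball of radius $1/20$.*

*Proof.* Define $H_\chi$ in the same way for any square-integrable $\chi$ in place of $\phi$. Fix $\|\boldsymbol\xi\|\le1/10$. Construct $\mathbf x'$ from the same $U$ and an independent copy $\boldsymbol\omega'$. By Cauchy–Schwarz,

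$$H_\chi(\boldsymbol\xi)^2\le\mathbb E_U\|\mathbb E_{\boldsymbol\omega}\chi(\mathbf x)\|^2=\mathbb E\,\chi(\mathbf x)^\top\chi(\mathbf x').$$

Apply (F3), with $\alpha=\|\boldsymbol\xi\|^2+(1-\|\boldsymbol\xi\|^2)\boldsymbol\omega^\top\boldsymbol\omega'$. We have

$$\big|\alpha+i\sqrt{1-\alpha^2}\,Z\big|\le\Theta:=\min\{1,\;0.01+|\boldsymbol\omega^\top\boldsymbol\omega'|+|Z|\}.$$

A coordinate of a uniform unit vector in $\mathbb R^{n'}$ has $L^N$ norm at most $\sqrt{N/n'}$. Hence $\|\Theta\|_{L^N}\le0.03<1/25$, and $\mathbb E\Theta^j\le25^{-\min(j,N)}$. It follows that $|H_{\phi_j}(\boldsymbol\xi)|\le5^{-j}$ for $j\le N$. Taking $\chi=\sum_{j>N}\phi_j$ shows that $P=\sum_{j\le N}H_{\phi_j}$ is within $5^{-N}$ of $H$.

Each $H_{\phi_j}$ is a polynomial in $\boldsymbol\xi$ of degree at most $j$. Indeed, $\phi_j$ is a polynomial of degree $j$, and averaging over $\boldsymbol\omega$ removes the odd powers of the square root.

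For a complex point $\boldsymbol\xi_1+i\boldsymbol\xi_2$ of norm at most $1/20$, apply (F1) to $s\mapsto H_{\phi_j}(\boldsymbol\xi_1+s\boldsymbol\xi_2)$. This gives $|P|\le\sum_j\big((1+\sqrt2)/5\big)^j<2$. □

### A.2. The dimension bound

**Proposition 2.** *With the parameters of Section 5, put $\delta=1/(2000\ell\Lambda)$ and $n=10^9\ell^2dm$. If $\gamma\le\delta/2$ and $k\ge2m\,2^{bh+5d}$, then*

$$\log_2R(n+1,k,\gamma)\ge\frac{3dm}{4\ln(1/\delta)}-6.$$

*Proof.* Take a simulating map of dimension $r$. We may assume $r\le e^{dm}/4$, since otherwise the claim holds.

*Step 1: rotated models.* Let $v$ be the first leaf, choose $\mathbf c\in Y_{+1}$, and put $\mathbf a=\mathbf c^{(v)}/200$. Lemma 3 gives $\Delta(\mathbf a)\ge1/1000$.

For $U\in O(n)$ and $\mathbf x\in S^{n-1}$, let $\boldsymbol\xi$ denote the first $q$ coordinates of $U^\top\mathbf x$. Replace each linear form $\mathbf w$ in (3) by the weight

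$$\big(U(\mathbf w,0),\ \mathbf w^\top\mathbf a\big)/(\sqrt2\,\ell).$$

These weights have norm at most $1$. They define an MM $\mathbf W_U$ with

$$\Delta_{\mathbf W_U}\big((\mathbf x,1)/\sqrt2\big)=\Delta(\boldsymbol\xi+\mathbf a)/(2\ell).$$

The simulation therefore has the correct sign whenever $|\Delta(\boldsymbol\xi+\mathbf a)|\ge\ell\delta$.

*Step 2: normalization.* Partition $S^{n-1}$ and $O(n)$ into finitely many measurable cells of diameter at most $\delta/4$, using the operator norm on $O(n)$. Choose the sphere cells to have positive measure. By subdividing them, arrange that there are $M\ge r$ cells, each of measure at least $1/(2M)$.

Assign to every cell the simulation vector of one representative. Passing to representatives changes $\Delta(\boldsymbol\xi+\mathbf a)$ by at most $\ell\delta$.

Only finitely many strict inequalities are now required. We can thus perturb the feature vectors into general position and make the other vectors non-zero. Apply the matrix from (F2) to the features, apply its inverse transpose to the other vectors, and normalize. We obtain measurable maps $\phi,\psi$ into the unit sphere of $\mathbb R^r$ such that $\Gamma=\psi(U)^\top\phi(\mathbf x)$ satisfies

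$$\operatorname{sign}\Gamma=\operatorname{sign}\Delta(\boldsymbol\xi+\mathbf a)\quad\text{whenever }|\Delta(\boldsymbol\xi+\mathbf a)|\ge2\ell\delta.\tag{7}$$

For independent uniform $U$ and $\mathbf x$, (F2) also gives $\mathbb E|\Gamma|\ge\mathbb E\Gamma^2\ge1/(2r)$.

*Step 3: a point with a large value.* Let $S=\{\|\boldsymbol\xi\|\le1/(4000\ell)\}$. On $S$ we have $\Delta(\boldsymbol\xi+\mathbf a)\ge1/2000\ge2\ell\delta$, so $\Gamma>0$. The moments of $\boldsymbol\xi$ are

$$\mathbb E\|\boldsymbol\xi\|^{2j}=\prod_{i=0}^{j-1}\frac{q+2i}{n+2i}.$$

Markov's inequality with $j=dm$ gives

$$\Pr(\boldsymbol\xi\notin S)\le\big(14dm\,(4000\ell)^2/n\big)^{dm}\le e^{-dm}\le\frac1{4r}.$$

Apply Lemma 6 with $N=4dm$. Its function $H$ is the conditional expectation of $\Gamma$ given $\boldsymbol\xi$. Hence $\mathbb E[H\mathbf 1_S]\ge1/(4r)$, and $H(\boldsymbol\xi_*)\ge1/(4r)$ for some $\boldsymbol\xi_*\in S$.

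Put $f(\mathbf u)=P(\mathbf u-\mathbf a)/2$ and $\mathbf u_*=\boldsymbol\xi_*+\mathbf a$. Since $5^{-4dm}\le1/(8r)$,

$$f(\mathbf u_*)\ge\frac1{16r},\qquad\frac1{400}\le\|\mathbf u_*\|\le\frac1{100}.\tag{8}$$

Moreover, $|f|\le1$ on the complex ball of radius $1/25$. By (7), $\operatorname{sign}\Delta(\mathbf u)\cdot f(\mathbf u)\ge-e^{-4dm}$ at its real points with $|\Delta(\mathbf u)|\ge2\ell\delta$.

*Step 4: a ball with small values.* For real $\mathbf u_0$ with $\|\mathbf u_0\|\le\delta$, let $F(\mathbf u)=f(\mathbf u_0+20\ell\delta\,\mathbf u)$. If $\|\mathbf u\|\le2\Lambda$, the argument of $f$ has norm at most $\delta+1/50\le1/25$.

If also $\mathbf u$ is real and $|\Delta(\mathbf u)|\ge1/5$, then $\Delta$ at that argument has the same sign and has modulus at least $4\ell\delta-2\ell\delta$. Proposition 1 applies and gives

$$|f(\mathbf u_0)|\le e^{-3dm/4}\quad\text{for all real }\mathbf u_0\text{ with }\|\mathbf u_0\|\le\delta.\tag{9}$$

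*Step 5: comparison.* Define

$$G(\lambda)=f\Big(\frac{\lambda\mathbf u_*}{25\|\mathbf u_*\|}\Big),\qquad j=\Big\lfloor\frac{3dm}{4\ln(1/\delta)}\Big\rfloor.$$

Then $|G|\le1$ on the unit disc, and (9) gives $|G|\le\delta^j$ on $[-\delta,\delta]$. The Taylor polynomial $G_j$ of degree $j$ satisfies $|G-G_j|\le2|\lambda|^{j+1}$ for $|\lambda|\le1/2$. Thus $|G_j|\le\frac32\delta^j$ on $[-\delta,\delta]$.

At $\lambda_*=25\|\mathbf u_*\|\in[\delta,1/4]$, (8) and (F1) give

$$\frac1{16r}\le G(\lambda_*)\le\frac32(2\lambda_*)^j+2\cdot4^{-j-1}\le2^{1-j}.$$

Therefore $r\ge2^{j-5}$. □

### A.3. Choice of parameters

Given $\varepsilon$, put $1/p=1+\varepsilon/4$ and $b=\lceil\kappa^{4/\varepsilon}\rceil$. Then $\kappa^h\le m^{\varepsilon/4}$. By (4), $\Lambda=O_\varepsilon(m^{1+9\varepsilon/16})$, while $\ell^2=O_\varepsilon(\log m)$. For large $h$, both $2/\delta$ and $10^9\ell^2m+1$ are therefore at most $m^{1+2\varepsilon/3}$.

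Choose the largest $h$ with $m^{1+2\varepsilon/3}\le1/\gamma$. For small $\gamma$, this gives

$$\gamma\le\delta/2,\qquad\gamma^{-1+2\varepsilon/3}/b\le m\le1/\gamma.$$

Set $C_\varepsilon=2(b+2)$ and $d=\lfloor(\log_2k)/10\rfloor$. Then $2m\,2^{bh}\le m^{b+2}\le\sqrt k$ and $2^{5d}\le\sqrt k$. Also $n+1\le d/\gamma\le(\ln k)/\gamma$. Proposition 2 yields

$$\log_kR(n+1,k,\gamma)=\Omega_\varepsilon\!\left(\frac{\gamma^{-1+2\varepsilon/3}}{\ln(1/\gamma)}\right).\tag{10}$$

This exceeds $\gamma^{-1+\varepsilon}$ for small $\gamma$. Monotonicity in $D$ proves the dimension bound.

For the norm bound, use (10) with $2\gamma$ in place of $\gamma$, and apply Lemma 1 in the resulting dimension $n+1$. The factor $(n+1)k\ln(3/\gamma)$ is $k^{O(1)}$. Hence $\log_kB(n+1,k,\gamma)$ also satisfies the estimate in (10). □

## Appendix B. Proof of Theorem 3

We use the fact that irrelevant coordinates add a diagonal term to a kernel matrix (compare El Karoui, 2010). As in Daniely et al. (2014), unequal class probabilities then drive the classifier toward a constant.

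Let $\rho\le1/2$ be a small absolute constant, fixed at the end. Constants in $O(\cdot)$ do not depend on $\rho$.

**The distribution.** Put $\gamma'=\gamma/\rho$ and $D_0=\lceil(\ln k)/\gamma'\rceil$. Theorem 2 with $\varepsilon/2$ gives $B(D_0,k,\gamma')>4T_*$ for small $\gamma$. On the unit ball of $\mathbb R^{D_0}$ define

$$\Phi(\mathbf t)=\big((\rho\mathbf t)^{\otimes j}\big)_{j\ge1},\qquad\text{so that }\|\Phi(\mathbf t)\|\le2\rho.$$

For each MM, consider the images under $\Phi$ of its positive and negative points of margin $\gamma'$. If their convex hulls are at distance at least $1/T_*$, or one is empty, then the normalized map $(1,\Phi)/\sqrt2$ simulates this MM with norm at most $4T_*$. This cannot hold for every MM. So some MM has finitely supported distributions $\mu_{+1},\mu_{-1}$ on these two sets of points with

$$\|\mathbb E_{\mu_{+1}}\Phi-\mathbb E_{\mu_{-1}}\Phi\|\le1/T_*.\tag{11}$$

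Draw $y=+1$ with probability $2/3$ and $y=-1$ otherwise. Draw $\mathbf t\sim\mu_y$, and independently draw a uniform index $I\in\{1,\dots,\lceil100T_*^2\rceil\}$. The example is

$$\mathbf x=\big(\rho\mathbf t,\ \sqrt{1-\rho^2\|\mathbf t\|^2}\,\mathbf e_I\big).$$

The MM, padded with zeros, labels it with margin $\gamma$. The training indices are distinct with probability at least $0.99$. A test point has a new index with probability at least $0.99$.

**The SVM solution.** Suppose the training indices are distinct. Scaling the kernel or adding a constant does not change the hard-margin classifier, so assume $a_0=0$ and $\sum_ja_j=1$. Put $K_0(\mathbf t,\mathbf t')=\sum_ja_j(\rho^2\mathbf t^\top\mathbf t')^j$.

The training Gram matrix is that of $K_0$ plus a diagonal with entries $\nu_i\in[1-\rho^2,1]$. Each training point thus has a private feature of length $\sqrt{\nu_i}$, which is absent at test points with new indices. After minimizing over the private coefficients, the SVM score at those test points is $G(\mathbf t)=f(\mathbf t)+b_0$, where $(f,b_0)$ minimizes

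$$\|f\|_{K_0}^2+\sum_{i=1}^T\nu_i^{-1}\big(1-y_iG(\mathbf t_i)\big)_+^2.\tag{12}$$

Since every $a_j\le1$, we can write $f=\langle\theta,\Phi\rangle$ with $\|\theta\|\le\|f\|_{K_0}$.

**Three events.** Write $\widehat{\mathbb E}$ for the training average. Put $\eta=\rho+T^{-1/2}$ and $\zeta(s)=\min\{(s-\frac13)^2,\frac19\}$. With suitable absolute constants, each of the following holds with probability at least $0.98$:

- (a) $|\widehat{\mathbb E}(y-\frac13)|=O(T^{-1/2})$.
- (b) $\|\widehat{\mathbb E}(y-\frac13)\Phi\|=O(\eta T^{-1/2})$.
- (c) $|\mathbb E\zeta(G)-\widehat{\mathbb E}\zeta(G)|=O(\eta)$, uniformly over $G=\langle\theta,\Phi\rangle+b_0$ with $\|\theta\|\le\sqrt T$ and $|b_0|\le1+2\rho\sqrt T$.

Events (a) and (b) follow from Chebyshev's inequality. For (b), the mean is $\frac49$ times the difference in (11), and $T\le T_*$. For (c), the stated class has Rademacher complexity $O(\eta)$, and $\zeta$ is bounded and $1$-Lipschitz. Symmetrization, contraction and Markov's inequality then apply.

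None of these events involves the kernel. They hold together with distinctness of the indices with probability at least $0.9$. Assume that they do.

**The solution is nearly constant.** Comparing (12) with the constant predictor $1/3$ gives

$$\frac{\|f\|_{K_0}^2}T+\widehat{\mathbb E}(1-yG)_+^2\le\widehat{\mathbb E}\big(y-\tfrac13\big)^2+O(\rho^2).\tag{13}$$

By (a), the right side is $8/9+O(\eta)$, which is at most $1$ for small $\eta$. Hence $\|\theta\|\le\sqrt T$ and $|f|\le2\rho\sqrt T$.

Both labels occur by (a). Therefore $|b_0|\le1+2\rho\sqrt T$, since otherwise moving $b_0$ toward zero would decrease (12). Events (a) and (b) now give

$$\big|\widehat{\mathbb E}\,(y-\tfrac13)(G-\tfrac13)\big|=O(\eta).\tag{14}$$

For either label and every real $s$,

$$(1-ys)_+^2\ge(y-\tfrac13)^2-2(y-\tfrac13)(s-\tfrac13)+\zeta(s).$$

Indeed, the left side minus its tangent at $1/3$ is convex, and equals $(s-\frac13)^2$ on $[0,\frac23]$.

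Averaging this inequality and using (13) and (14) gives $\widehat{\mathbb E}\zeta(G)=O(\eta)$. By (c),

$$\Pr(G\le0)\le9\,\mathbb E\zeta(G)=O(\eta).$$

Choose $\rho$ and $T_0$ so that this is at most $1/20$. The negative class has probability $1/3$, so the test error is at least $\frac13-\frac1{20}-\frac1{100}>\frac14$. □
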